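# Near-Optimal Rates for Federated Learning with Coordinate-Level Private Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

DPSFL (Zhang, Xie, and Yin 2024) adds Gaussian noise to a count sketch of a clipped gradient, calibrated to hide a change in one coordinate under $\rho$-zCDP. We determine, up to logarithmic factors, what any protocol can achieve under this privacy notion when the dimension is large and each client sends one report about one gradient. For estimating the mean of $s$-sparse gradients from $b$-bit reports, we find the optimal number of clients for every $\rho$. Privacy and compression can compound: normalized squared error $q$ can cost about $q^{-2}$ clients under either constraint alone, and $q^{-3+o(1)}$ under both. For smooth non-convex training with $n$ clients, bounded gradients and unlimited message length, the optimal squared gradient norm is $n^{-\kappa+o(1)}$. The exponent $\kappa$ follows an explicit curve, from $1/3$ at constant $\rho$ to $1/2$ at $\rho=\frac12\ln n$. The upper bounds use a nonlinear sketch, depend only polylogarithmically on the dimension, and need no heavy coordinates.

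## 1 Introduction

In federated learning (FL), a report about a gradient should be both private and short. DPSFL pursues both goals by clipping the gradient to norm $C$, sketching it, and perturbing every counter. Its sensitivity is defined for gradients that differ in **one coordinate** (Definition 4 of that paper). This is much weaker than protecting a client or a training example, so the usual lower bounds for local privacy do not apply. We keep this notion and ask how far the guarantees of DPSFL can be improved.

**Challenge 1: Finding the best convergence rate for each budget.** Theorem 6 of the DPSFL paper states an $O(1/\sqrt T)$ bound on the squared gradient norm after $T$ rounds. Its analysis relies on recovering $\tau$-heavy coordinates, and its sketch-size formula presupposes a budget $\rho$ of order at least $\tau^{-2}$. Large budgets therefore matter, and there a constant factor in $\rho$ can change the exponent of the rate. **Solution:** We sketch rounded (index, value) pairs and threshold each noisy counter before averaging.

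**Challenge 2: Accounting for both constraints at once.** Taking the larger of a privacy lower bound and a communication lower bound loses a polynomial factor here. **Solution:** We show that privacy limits how much Fisher information each transmitted bit can carry.

One quantity governs both questions. For sparsity $s$, message length $b\in[1,\infty]$ and accuracy $q\in(0,1]$, put $H(u)=\rho+2\sqrt{\rho u}$ and $u_0=\max\{0,\ln(s/b)\}$, and define

$$
\psi(q)=\max_{u\ge u_0}e^{-u}\min\{1,qe^{H(u)}\},\qquad
\Lambda(q)=\frac1{q\,\psi(q)}+\frac1{(e^{2\rho}-1)q^2}. \tag{1}
$$

**Main contributions:**

- **Estimation.** Estimating the mean of $s$-sparse clipped gradients to squared error $qC^2$ takes $\tilde\Theta(\Lambda(q))$ clients, for $q$ below a constant and $d\ge s/q$. The upper bound uses $\tilde O(b)$ bits (Theorems 2 and 4).
- **Training.** Finding an $\varepsilon$-stationary point of an $L$-smooth function with initial gap $D$ takes $\tilde\Theta\big(LD\varepsilon^{-2}\Lambda(\varepsilon^2/C^2)\big)$ clients (Theorems 3 and 5). Here sparsity is measured relative to a reference vector given to the server. The lower bound assumes high dimension, $s\ge2$, $\varepsilon^2\ll LD\le C^2$ and $\rho\ge\varepsilon^2/C^2$. For $b=\infty$, neither sparsity nor a reference is needed.
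- **The optimal exponent.** For $b=\infty$, high dimension and $\rho\approx r\ln n$, the best squared gradient norm is $n^{-\kappa(r)+o(1)}$ (Corollary 1), where

$$
\kappa(r)=\begin{cases}(1+2r)/3,&0\le r\le 1/7,\\ 2\sqrt{r(1+2r)}-3r,&1/7\le r\le1/2,\\ 1/2,&r\ge1/2.\end{cases} \tag{2}
$$

As printed, Theorem 6 of the DPSFL paper has no heavy-coordinate hypothesis. In that form, no protocol attains its rate with a fixed budget and a fixed number of clients per round. A budget of $\frac12\ln n$ restores the rate up to logarithms. Our hard instances have spread-out gradients, so they do not refute a version of that theorem with such a hypothesis added.

## 2 Related work

### 2.1 Differentially private estimation

Under ordinary local privacy with a constant budget, Euclidean mean estimation needs a number of clients linear in $d$ (Duchi, Jordan, and Wainwright 2018; Duchi and Rogers 2019). The first of these papers also gives the rate $q^{-2}$ for a scalar mean with bounded variance, which (1) reproduces at constant $\rho$ and $b=\infty$.

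One-coordinate adjacency is also called event-level or per-attribute privacy. Ghazi et al. (2023) show that it can remove dimension factors in the central model. The closest work to ours is by Zhou et al. (2022). For $s$-sparse vectors under event-level pure local privacy, they obtain optimal $\ell_\infty$ error at small budgets from a noisy count sketch with $s$ counters. Our linear branch is their sketch, applied to rounded pairs. Our threshold branch builds on RAPPOR (Erlingsson, Pihur, and Korolova 2014) and the asymmetric encodings of Wang et al. (2017).

For large budgets, Canonne and Gentle (2024) give near-tight histogram bounds under pure local privacy. Shvets (2026) studies channel design under Rényi constraints. For $b=\infty$ and large $\rho$, formula (1) is the sparse Gaussian mixture detection boundary of Ingster (1997) and Donoho and Jin (2004), solved for the sample size. We show that no coordinate-level zCDP mechanism beats this boundary.

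**In summary,** the privacy notion and the encoding tools are known. To our knowledge, the optimal joint dependence on $\rho$, $s$ and $b$ is not.

### 2.2 Communication-efficient estimation and learning

DPSFL inherits its server from FetchSGD (Rothchild et al. 2020). For mean and frequency estimation under ordinary local privacy, Chen, Kairouz, and Özgür (2020) show that only the stricter of the privacy and communication constraints matters. Chen et al. (2023) show that compression can amplify privacy in the central and shuffle models.

We use the Fisher-information and Assouad methods of Barnes, Chen, and Özgür (2020) and Acharya et al. (2023). Our hard objective adapts the chains of Carmon et al. (2020) and Arjevani et al. (2023). Their random rotations do not preserve one-coordinate adjacency, so we hide each link in a block of random signs.

**In summary,** the main new ingredient is an information bound that uses both constraints together (Lemma 3). It shows that the stricter-constraint rule fails under coordinate-level privacy.

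## 3 Preliminaries

### 3.1 Coordinate-level privacy

Let $\mathcal B=\{g\in\mathbb R^d:\|g\|\le C\}$, with the Euclidean norm.

**Definition 1.** A randomizer $Q$ on $\mathcal B$ is *$\rho$-private* if $D_\alpha(Q(g)\|Q(g'))\le\rho\alpha$ for all $\alpha>1$ and all $g,g'\in\mathcal B$ differing in at most one coordinate. It is *$b$-bit* if its messages form a prefix-free code with expected length at most $b$ on every input. The case $b=\infty$ allows arbitrary messages.

We use the following facts (Bun and Steinke 2016). Rényi divergence adds over independent components and does not increase under post-processing. A common bound on it survives mixing with common weights. Adding $\mathcal N(0,1/(2\rho))$ to a quantity of sensitivity one gives $\rho$-zCDP, and so does pure $\sqrt{2\rho}$-DP.

### 3.2 Protocols

At step $t$ the server chooses a randomizer $Q_t$, using its coins and the earlier messages. A fresh client draws a gradient $g_t$ and sends $Y_t\sim Q_t(g_t)$. The protocol is $\rho$-private and $b$-bit if every $Q_t$ is. In particular, hash functions are public.

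In **estimation**, the $g_t$ are i.i.d. $s$-sparse vectors in $\mathcal B$, and the server estimates their mean $\mu$.

In **training**, $f$ is $L$-smooth with $f(0)-\inf f\le D$. The server first chooses a query $w_t$. The client's gradient $g_t\in\mathcal B$ is drawn from a law that depends only on $w_t$ and has mean $\nabla f(w_t)$. No regularity of individual client losses is assumed.

**Definition 2.** A training instance is *$s$-sparse with reference $h:\mathbb R^d\to\mathcal B$* if $g_t-h(w_t)$ always has at most $s$ nonzero entries. The server receives $h(w_t)$ before choosing $Q_t$.

Every instance is $d$-sparse with reference $0$. DPSFL with $N$ fresh clients per round is a protocol with $n=NT$. With nominal budget $\rho$ it is $4\rho$-private, since a coordinate can move by $2C$.

Throughout, $\tilde O$ hides powers of logarithms of $d$, $1/q$ and $1+1/\rho$. Two properties follow directly from (1).

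- **(P1)** We have $qe^{-u_0}\le\psi(q)\le1$, so any maximizer $u^*$ is at most $u_0+\ln(1/q)$.
- **(P2)** For $\lambda\ge1$, dividing $q$ by $\lambda$ multiplies $\Lambda$ by a factor in $[1,\lambda^2]$. Multiplying $s/b$ by $\lambda$ multiplies it by a factor in $[1,\lambda]$.

## 4 FL based on rounded sketches

### 4.1 The framework

We describe one estimation round, rescaled so that $C=1$. Let $\bar\Phi$ denote the standard normal tail.

| Symbol | Meaning |
|---|---|
| $V$ | Levels $\{0\}\cup\{\pm2^{-j}:0\le j\le\lceil\log_2s\rceil\}$ |
| $\omega=(i,z)$ | An item in $[d]\times V$ |
| $\tilde q$ | Internal accuracy $q/(20\lvert V\rvert)$ |
| $u$ | $u^*+1$, where $u^*$ is a maximizer for $\psi(\tilde q)$ |
| $\phi,\xi$ | Fully random bucket and sign hashes, fresh for each client |

**Client-side (Algorithm 1).**

1. Take the $s$ coordinates of largest magnitude, breaking ties by index. Round each one randomly, without bias, to an adjacent level in $V$. This gives a set $X$ of exactly $s$ items.
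2. **Threshold branch, if $\rho u\ge1$.** Set
$$\rho'=\rho-e^{-u},\quad p_1=\bar\Phi(\sqrt{2u}),\quad p_0=\bar\Phi(\sqrt{2u}+\sqrt{2\rho'}),\quad R=\min\{p_1/p_0,\,4/\tilde q\}.$$
Hash $X$ into $M=\lceil sR\rceil$ counters, each equal to $1$ if occupied and $0$ otherwise. Add independent $\mathcal N(0,1/(2\rho'))$ noise. Send the indices of the counters that exceed $1+\sqrt{u/\rho'}$.
3. **Linear branch, if $\rho u<1$.** Use $M=\lceil\min\{b,s\}\rceil$ counters. Add $\xi(\omega)$ to counter $\phi(\omega)$ for each $\omega\in X$. Add independent integer noise with $\Pr[j]\propto e^{-|j|\sqrt{\rho/2}}$, and send all counters.

In the threshold branch $e^{-u}\le1/(eu)\le\rho/e$, so $\rho'>\rho/2$. An occupied counter is reported with probability $p_1\le e^{-u}/2$, and an empty one with probability $p_0$.

**Server-side (Algorithm 2).**

1. For each client and item, compute a statistic $Z_\omega$. In the linear branch it is $\xi(\omega)$ times counter $\phi(\omega)$. In the threshold branch,
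$$Z_\omega=\frac{\mathbf 1\{\phi(\omega)\text{ reported}\}-\bar p}{p_1-\bar p},\qquad \bar p=p_0+(p_1-p_0)\big(1-(1-1/M)^s\big).$$
2. Split the clients into equal batches and take the median of the batch means of $Z_\omega$. Let $\hat\pi_\omega$ be this median if it exceeds $\tilde q$, and $0$ otherwise.
3. Output the projection $\hat\mu$ of $\big(\sum_z z\,\hat\pi_{(i,z)}\big)_{i\le d}$ onto $\mathcal B$.

### 4.2 Privacy analysis

**Theorem 1.** Algorithm 1 is $\rho$-private on all of $\mathcal B$, for every value of the hashes.

*Proof.* Let $g,g'$ differ only in coordinate $i$, and use the same rounding coins for both. Both item sets contain the items of the $s-1$ largest coordinates other than $i$. They therefore differ by at most one exchange. By mixing, it suffices to treat fixed coins.

In the linear branch, an exchange moves the counters by at most $2$ in $\ell_1$ norm. This gives pure $\sqrt{2\rho}$-DP.

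In the threshold branch, at most one counter is occupied only under $g$. By post-processing of the Gaussian mechanism, it contributes at most $\rho'\alpha$. At most one counter is occupied only under $g'$, and it contributes
$$D_\alpha(\mathrm{Ber}(p_0)\|\mathrm{Ber}(p_1))\le-\ln(1-p_1)\le2p_1\le e^{-u}.$$
The total is at most $\rho'\alpha+e^{-u}\le\rho\alpha$. ∎

The second counter is almost free. Charging the two counters equally would halve the usable budget and lose the optimal exponent.

## 5 Convergence analysis

**Step 1. Bound the variance and the length of a report.** Write $\pi_\omega=\Pr[\omega\in X]$.

**Lemma 1.** Algorithm 1 is $\tilde O(\min\{b,s\})$-bit. Moreover, $\mathbb EZ_\omega=\pi_\omega$ and $\operatorname{Var}Z_\omega\le A(\pi_\omega+\tilde q)$, where $A=O(\sqrt u\,\tilde q\,\Lambda(\tilde q))$.

*Proof.* Consider the threshold branch. Shifting the Gaussian density gives
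$$p_1/p_0\ge\exp(\rho'+2\sqrt{\rho'u})\ge e^{\sqrt2}>4,$$
so $R\ge4$. Since $\rho u\ge1$ and $u\ge1$,
$$H(u)-\rho'-2\sqrt{\rho'u}\le e^{-u}\big(1+2\sqrt{u/\rho}\big)\le e^{-u}(1+2u)<2.$$
Hence $\tilde qR\ge e^{-2}\min\{1,\tilde qe^{H(u^*)}\}$.

Because $|X|=s$, the counter of an item outside $X$ is reported with probability exactly $\bar p$. This proves unbiasedness. Also $\bar p\le p_0+p_1s/M\le2p_1/R\le p_1/2$, so
$$\operatorname{Var}Z_\omega\le\frac4{p_1}\Big(\pi_\omega+\frac2R\Big)\le\frac8{p_1}\max\Big\{1,\frac1{\tilde qR}\Big\}(\pi_\omega+\tilde q).$$
The Gaussian tail satisfies $1/p_1=O(\sqrt u\,e^u)$, so the coefficient is $O(\sqrt u/\psi(\tilde q))$, as required. For every hash, the expected number of reported indices is at most $sp_1+Mp_0\le3sp_1\le se^{-u_0}=\min\{b,s\}$. Each costs $O(\log M)$ bits.

In the linear branch, $\rho<1$ and $H(u^*)\le3$, so $\psi(\tilde q)\le e^3\tilde qe^{-u_0}$. The random signs give unbiasedness. The noise has variance at most $4/\rho$, so
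$$\operatorname{Var}Z_\omega\le1+s/M+4/\rho\le e^{u_0}+5/\rho=O(\tilde q^2\Lambda(\tilde q)).$$
Each counter costs $O(\log(2+s/\rho))$ bits in expectation. ∎

**Step 2. Bound the error of one round.**

**Lemma 2.** Suppose that the median for $\omega$ is within $\Delta=\frac14\sqrt{\tilde q(\pi_\omega+\tilde q)}$ of $\pi_\omega$. Then $(\hat\pi_\omega-\pi_\omega)^2\le2\tilde q\pi_\omega$.

*Proof.* Note that $\Delta\le(\pi_\omega+\tilde q)/4$. If the median is discarded, then $\pi_\omega\le\tilde q+\Delta$. This gives $\pi_\omega\le5\tilde q/3$, and the squared error is $\pi_\omega^2\le2\tilde q\pi_\omega$. If the median is kept, then $\pi_\omega+\Delta>\tilde q$. This gives $\pi_\omega>3\tilde q/5$, and hence $\Delta^2\le\tilde q\pi_\omega$. ∎

**Theorem 2.** For all $s\le d$, $b\ge1$, $\rho>0$ and $q\in(0,1]$, Algorithms 1 and 2 with $\tilde O(\Lambda(q))$ clients estimate the mean of $s$-sparse gradients in $\mathcal B$ with $\mathbb E\|\hat\mu-\mu\|^2\le qC^2$.

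*Proof.* Use $\lceil8\ln(8d|V|/q)\rceil$ batches of $\lceil64A/\tilde q\rceil$ clients. By (P1) and (P2), the total is $\tilde O(\Lambda(q))$. By Chebyshev's inequality, a batch mean is off by more than $\Delta$ with probability at most $1/4$. By Hoeffding's inequality and a union bound, Lemma 2 applies to all items except with probability $q/8$.

Sparsity and unbiased rounding give $\mu_i=\sum_zz\,\pi_{(i,z)}$. A value $x$ is rounded to magnitude at most $\max\{2|x|,1/s\}$, so $\sum_{i,z}z^2\pi_{(i,z)}\le5$. On the good event, Cauchy–Schwarz gives
$$\|\hat\mu-\mu\|^2\le|V|\sum_{i,z}z^2\cdot2\tilde q\pi_{(i,z)}\le q/2.$$
Otherwise the squared error is at most $4$, which contributes at most $q/2$. ∎

**Step 3. Convergence.**

**Theorem 3.** Let $\varepsilon^2\le\min\{LD,C^2\}$ and $q=\varepsilon^2/C^2$. There is a $\rho$-private, $\tilde O(\min\{b,s\})$-bit protocol with $\tilde O(LD\varepsilon^{-2}\Lambda(q))$ clients whose output satisfies $\mathbb E\|\nabla f(\hat w)\|^2\le\varepsilon^2$ on every $s$-sparse instance with a reference.

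*Proof.* In each round, apply Theorem 2 to $g-h(w)$, with radius $2C$ and accuracy $q/8$. The public shift preserves adjacency. Adding $h(w)$ back gives $\hat g$ with $\mathbb E\|\hat g-\nabla f(w)\|^2\le\varepsilon^2/2$. Update $w\leftarrow w-\hat g/L$. By smoothness,
$$f(w-\hat g/L)\le f(w)-\frac{\|\nabla f(w)\|^2}{2L}+\frac{\|\hat g-\nabla f(w)\|^2}{2L}.$$
Sum this over $\lceil4LD/\varepsilon^2\rceil$ rounds, and output the query of a uniformly random round. ∎

## 6 Lower bounds for all protocols

### 6.1 Estimation

**Step 1. Define the hard inputs.** Split $K=sm$ coordinates into $s$ groups of size $m$. For $v\in[-\frac12,\frac12]^K$, let $P_v$ be the following law of $X\in\{-1,0,1\}^K$. The groups are independent. Each is zero with probability $1/2$, and equals $\sigma\mathbf e_i$ with probability
$$\pi_{(i,\sigma)}=\frac{1+\sigma v_i}{4m},\qquad i\text{ in the group},\ \sigma=\pm1.$$
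Then $X$ is $s$-sparse and $\mathbb EX=v/(2m)$. Also $\pi_\omega\le3/(8m)$ and $\sum_\omega\pi_\omega=s/2$. Let $p_v$ be the density of the message $Y\sim Q(X)$.

**Step 2. Bound the information in one report.**

**Lemma 3.** There is an absolute constant $c_1\ge1$ such that, for every $\rho$-private $b$-bit $Q$ on these inputs and every $v$,
$$\mathbb E\|\nabla_v\ln p_v(Y)\|^2\le K\delta,\qquad\text{where }\ \delta=\frac{c_1\ln(em)}{\Lambda(1/m)}.$$

*Proof.* Let $a_\omega(Y)$ be the posterior probability of the outcome $\omega=(i,\sigma)$. Since $\sum_\sigma\sigma\pi_{(i,\sigma)}/(1+\sigma v_i)=0$,
$$\partial_{v_i}\ln p_v=\sum_{\sigma}\frac{\sigma\,(a_{(i,\sigma)}-\pi_{(i,\sigma)})}{1+\sigma v_i}.$$
The quantity to be bounded is therefore at most $8W$, where $W=\sum_\omega\mathbb E(a_\omega-\pi_\omega)^2$.

Let $p^\omega$ be the density of $Y$ given the outcome $\omega$, and $p^0$ its density given that the group of $\omega$ is zero. These two outcomes differ in one coordinate. Mixing over the other groups gives $D_\alpha(p^\omega\|p^0)\le\rho\alpha$. We also have $a_\omega=\pi_\omega p^\omega/p_v$ and $p_v\ge p^0/2$.

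*A bound from order two.* In the norm of $L^2(1/p^0)$, every $p^\omega$ of the group lies within $\sqrt{e^{2\rho}-1}$ of $p^0$. So does their mixture $p_v$ with $p^0$. Thus
$$W=\sum_\omega\pi_\omega^2\int\frac{(p^\omega-p_v)^2}{p_v}\le8(e^{2\rho}-1)\sum_\omega\pi_\omega^2\le\frac{3s}{2m}(e^{2\rho}-1). \tag{3}$$

*A tail bound for the posterior.* Put $\gamma(u)=\min\{1,e^{H(u)}/m\}$ and $\psi=\psi(1/m)$, so that $e^{-u}\gamma(u)\le\psi$ for all $u\ge u_0$. The privacy loss $\ell=\ln(p^\omega/p^0)$ satisfies $\mathbb E[e^{x\ell}\mid\omega]\le e^{\rho x(x+1)}$ for $x\ge0$. Also $a_\omega\le\min\{1,e^\ell/m\}$. Markov's inequality with $x=\sqrt{u/\rho}$ yields
$$\Pr[a_\omega>\gamma(u)\mid\omega]\le e^{-u}. \tag{4}$$
We split $W$ at the level $\gamma_0=\gamma(u_0)$, which exceeds every $\pi_\omega$.

*Large posteriors are rare.* Let $k=\lceil\ln m\rceil$. By Bayes' rule, (4) and (P1),
$$
\begin{aligned}
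\mathbb E\big[(a_\omega-\pi_\omega)^2;\,a_\omega>\gamma_0\big]
&\le\pi_\omega\,\mathbb E\big[a_\omega\mathbf 1\{a_\omega>\gamma_0\}\mid\omega\big]\\
&\le\pi_\omega\Big(\sum_{j=0}^{k-1}e^{-u_0-j}\gamma(u_0+j+1)+e^{-u_0-k}\Big)
\le\pi_\omega(ek+1)\psi .
\end{aligned}
$$

*Small posteriors use bits inefficiently.* Suppose first that $b<s$. For $a,\pi\le\gamma_0$, Taylor's theorem gives
$$(a-\pi)^2\le2\gamma_0\big(a\ln(a/\pi)-a+\pi\big).$$
The bracket is nonnegative for all $a\ge0$. Its expectation, summed over all outcomes of a group including zero, is the mutual information between that group and $Y$. The groups are independent, so these informations sum to at most $I(X;Y)\le b\ln2$. The small posteriors thus contribute at most $2\gamma_0b=2se^{-u_0}\gamma(u_0)\le2s\psi$.

If instead $b\ge s$, then $u_0=0$, and they contribute at most $\gamma_0\sum_\omega\mathbb E|a_\omega-\pi_\omega|\le s\gamma_0\le s\psi$.

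In both cases $W=O(s\psi\ln(em))$. Together with (3),
$$W=O\big(K\ln(em)\big)\cdot\min\Big\{\frac\psi m,\frac{e^{2\rho}-1}{m^2}\Big\}=O\Big(\frac{K\ln(em)}{\Lambda(1/m)}\Big).\qquad∎$$

We record three tools. Let $v^i$ be $v$ with entry $i$ negated, and write $\mathrm{Hel}^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. The density $p_v$ is affine in $v_i$, and $|2v_i|\le1$. Hence
$$\sum_i\mathrm{Hel}^2(p_v,p_{v^i})\le\sum_i\chi^2(p_{v^i}\|p_v)\le K\delta. \tag{5}$$
Integrating the derivative of $\sqrt{p_v}$ along a segment gives
$$\mathrm{Hel}^2(p_v,p_{v'})\le\tfrac14K\delta\,\|v-v'\|^2. \tag{6}$$
Finally, if $p\le9p'$, then
$$\mathrm{KL}(p\|p')\le\chi^2(p\|p')\le16\,\mathrm{Hel}^2(p,p'). \tag{7}$$
A bound on the ratio of two input laws carries over to their message laws.

**Step 3. Apply Assouad's method.**

**Theorem 4.** Let $q\le1/65$ and $d\ge s/q$. Suppose that a $\rho$-private $b$-bit protocol achieves $\mathbb E\|\hat\mu-\mu\|^2\le qC^2$ for every law on $s$-sparse vectors in $\mathcal B$. Then it uses $n=\Omega(\Lambda(q)/\ln(1/q))$ clients.

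*Proof.* Take $m=\lfloor1/(65q)\rfloor$ and a uniform $\theta\in\{\pm1\}^K$. Let $g=CX/\sqrt s$ with $X\sim P_{\theta/2}$, so that $\mu_i=C\theta_i/(4m\sqrt s)$. Flipping one sign changes input probabilities by a factor of at most $3$. By (5), (7) and the chain rule, the transcript laws satisfy $\sum_i\mathrm{KL}(\mathcal T_\theta\|\mathcal T_{\theta^i})\le16nK\delta$.

Suppose that $n\le1/(32\delta)$. By Pinsker's inequality, the total variation distance averaged over $i$ is at most $1/2$. The signs of $\hat\mu$ then miss at least $K/4$ signs of $\theta$ in expectation. The expected squared error is at least
$$\frac K4\cdot\frac{C^2}{16m^2s}=\frac{C^2}{64m}>qC^2.$$
So $n>1/(32\delta)$, and (P2) finishes the proof. ∎

### 6.2 Training

Let $s\ge2$. We use the laws $P_v$ with $\lfloor s/2\rfloor$ groups, so that now $K=\lfloor s/2\rfloor m$. By (P2), this changes $\delta$ by at most a constant factor.

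**Step 1. Build a chain of hidden blocks.** Let $J\le m$ and $\theta\in\{\pm1\}^{J\times K}$. For $x\in\mathbb R^{J\times K}$, define
$$\zeta_0=1,\qquad\zeta_j(x)=\frac1K\sum_i\theta_{ji}\tanh x_{ji}.$$
Fix a smooth $\Psi$ that is $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$, with $0\le\Psi'\le8$. Let $U(0)=0$ and $U'(t)=\operatorname{sign}(t)\min\{1,(|t|-2)_+\}$. Put
$$F(x)=-K\sum_{j=1}^J\Psi(\zeta_{j-1})(1+\zeta_j)+\sum_{j,i}U(x_{ji}).$$
Its partial derivatives are
$$\partial_{ji}F=-\beta_j\theta_{ji}\operatorname{sech}^2x_{ji}+U'(x_{ji}),\qquad
\beta_j=\Psi(\zeta_{j-1})+\Psi'(\zeta_j)(1+\zeta_{j+1})\in[0,17],$$
where the second term of $\beta_J$ is omitted.

**Lemma 4.** There are absolute constants $L_0,c_0>0$ such that $F$ is $L_0$-smooth, $F(0)-\inf F\le2KJ$, and $\|\nabla F(x)\|^2\ge c_0K$ whenever some $\zeta_j(x)<1/2$.

*Proof.* As a function of $\zeta$, the first sum has a tridiagonal Hessian with bounded entries. The Jacobian of $\zeta$ has norm at most $K^{-1/2}$, which cancels the factor $K$. The remaining chain-rule term is diagonal and bounded, and $U'$ is $1$-Lipschitz. This proves smoothness. The gap bound follows from $F(0)\le0$ and $F\ge-2KJ$.

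Now take the first $j$ with $\zeta_j<1/2$. Then $\beta_j\ge1$. Since $\tanh2>0.96$, at least $K/5$ indices have $t=\theta_{ji}x_{ji}\le2$. For each of them,
$$\theta_{ji}\partial_{ji}F=-\beta_j\operatorname{sech}^2t+U'(t)\le-\operatorname{sech}^23.$$
Indeed, both terms are nonpositive. The first suffices when $t\ge-3$, and the second equals $-1$ otherwise. ∎

**Step 2. Define the clients.** At a query $x$, let $k$ be the largest index in $\{0,\dots,J\}$ with $\zeta_k>1/4$. Then $\beta_{k+1}=\Psi(\zeta_k)$ if $k<J$, and all later $\beta_j$ vanish.

The reference $h(x)$ equals $\nabla F(x)$ on the blocks $j<k$, and has entries $U'(x_{ji})$ elsewhere. On each block $j\in\{k,k+1\}\cap[J]$, the client adds an independent vector $68m\,X^{(j)}$, where
$$X^{(j)}\sim P_{v^{(j)}},\qquad v^{(j)}_i=-\tfrac1{34}\beta_j\theta_{ji}\operatorname{sech}^2x_{ji}.$$
The resulting gradient has mean $\nabla F(x)$ and differs from $h(x)$ in at most $s$ entries. Both vectors have norm at most $18\sqrt{JK}+68\sqrt{2mK}\le115\sqrt{mK}$.

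For $j\in[J]$, define a truncated oracle $O_j$ by the same recipe, but choose $k$ only among indices below $j$ and set $\beta_{k+1}=\Psi(\zeta_k)$. It depends only on $\theta_1,\dots,\theta_j$. It agrees with the true oracle whenever $\zeta_j,\dots,\zeta_J\le1/4$.

**Lemma 5.** Fix $\theta_1,\dots,\theta_{j-1}$, and let $\theta_j$ be uniform. Suppose that a $\rho$-private $b$-bit protocol makes $n_0\le e^{K/64}$ queries to $O_j$. The probability that some query has $\zeta_j>1/4$ is at most $64(48n_0\delta+1/K)$.

*Proof.* Fix a query and flip $\theta_{ji}$. The reference does not change. If $k<j-1$, nothing else changes either.

If $k=j-1$, entry $i$ of $v^{(j)}$ is negated. Also $\zeta_j$ moves by at most $2/K$, so for $j\ge2$ each entry of $v^{(j-1)}$ moves by at most $1/(2K)$. Input probabilities therefore change by a factor of at most $3(1+1/K)^K\le9$.

Averaging $Q$ over one of the two blocks gives a $\rho$-private $b$-bit randomizer of the other. Apply (5) to the negation and (6) to the shift, and combine them by the triangle inequality and (7). Summed over $i$, the divergences of one message are at most
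$$16\Big(2K\delta+K\cdot2\cdot\frac{K\delta}4\cdot\frac1{4K}\Big)\le48K\delta.$$
Let $\mathcal T$ be the transcript, including the server's coins. Independence of the signs, convexity of KL and the chain rule give
$$I(\theta_j;\mathcal T)\le\sum_iI(\theta_{ji};\mathcal T\mid\theta_{j,-i})\le48n_0K\delta.$$
If $\theta_j$ were independent of $\mathcal T$, Hoeffding's inequality would bound the probability in question by $n_0e^{-K/32}\le e^{-K/64}$. By data processing for the indicator of this event, the true probability is at most $(I(\theta_j;\mathcal T)+\ln2)/(K/64)$. ∎

**Step 3. Add the costs of the blocks.**

**Theorem 5.** There is an absolute constant $c>0$ such that the following holds. Let $\varepsilon^2\le cLD$, $LD\le C^2$ and $q=\varepsilon^2/C^2$. Assume $\rho\ge q$, $s\ge2$ and $d\ge sLDC^2/\varepsilon^4$. Consider any $\rho$-private $b$-bit protocol with
$$n\le c\,\frac{LD}{\varepsilon^2}\cdot\frac{\Lambda(q)}{\ln(1/q)}$$
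clients. On some $s$-sparse instance with a reference, with probability at least $1/2$, all its queries and its output satisfy $\|\nabla f\|\ge2\varepsilon$.

*Proof.* Let $m=\lfloor c_2/q\rfloor$ and $J=\lfloor c_2LD/\varepsilon^2\rfloor\le m$, for a small absolute constant $c_2$. Put
$$f(w)=\frac{L\lambda^2}{L_0}F(w/\lambda),\qquad\lambda=\frac{2\varepsilon L_0}{L\sqrt{c_0K}},$$
and scale the oracle accordingly. Then $f$ is $L$-smooth, and its gap is at most $8L_0J\varepsilon^2/(c_0L)\le D$. Client gradients have squared norm at most $4\cdot115^2m\varepsilon^2/c_0\le C^2$. The construction uses $JK\le d$ coordinates. By Lemma 4, $\|\nabla f\|\ge2\varepsilon$ wherever some $\zeta_j\le1/4$.

Let $n_0=\lfloor10^{-5}/\delta\rfloor$. By (P1) and $\rho\ge q$, we have $m\le\Lambda(1/m)=O(K^3)$. Taking $c$ small makes $J$ and $m$ large enough that $n_0\ge1$, $n_0\le e^{K/64}$, $J^2n_0e^{-K/32}\le1/10$, and the bound in Lemma 5 is at most $1/10$. By (P2), it also ensures $n+1\le Jn_0/2$.

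Treat the output as query $n+1$, and repeat it indefinitely with a constant randomizer. Draw $\theta$ uniformly and run the following simulation, starting from $j=1$. When a query arrives, increase $j$ for as long as $\zeta_j>1/4$ or $O_j$ has already answered $n_0$ queries. Stop if $j>J$. Otherwise answer with $O_j$.

Call phase $j$ *short* if $O_j$ answers fewer than $n_0$ queries. When phase $j$ starts, $\theta_j$ is independent of the history, including the pending query. By Lemma 5, the phase is short with probability at most $1/10$. By Markov's inequality, with probability at least $4/5$ at most half of the phases are short. In that case the first $n+1$ queries are all answered.

A query answered in phase $j$ was produced without using any $\theta_{j'}$ with $j'>j$. By Hoeffding's inequality, the probability that some answered query has such a $\zeta_{j'}>1/4$ is at most $J^2n_0e^{-K/32}\le1/10$.

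Outside these two failure events, the simulation coincides with a coupled true run, and each of the $n+1$ points has some $\zeta_j\le1/4$. This has probability at least $7/10$ on average over $\theta$, and hence for some fixed $\theta$. ∎

## 7 Consequences for DPSFL

Write $a=\ln(1/q)$. From (1),
$$\ln\frac1{q\psi(q)}=\min_{u\ge u_0}\max\big\{a+u,\ 2a-2\rho+(\sqrt u-\sqrt\rho)^2\big\}. \tag{8}$$
For $\rho\ge1$, the second term of $\Lambda$ is at most $2e^{2a-2\rho}$. So (8) equals $\ln\Lambda(q)$ up to an additive constant.

### 7.1 Impact of the privacy budget

**Corollary 1.** Let $L=D=C=1$, $b=\infty$ and $n^2\le d\le\exp(n^{o(1)})$, with no sparsity assumption. Suppose that $\rho\ge1$ and $\rho/\ln n\to r$. Then the minimax value of $\mathbb E\|\nabla f(\hat w)\|^2$ over $\rho$-private protocols with $n$ clients is $n^{-\kappa(r)+o(1)}$, with $\kappa$ as in (2).

*Proof.* Here $u_0=0$. If $\rho\ge a$, the minimum in (8) is at $u=0$. Otherwise the second expression is the larger one up to the crossing point $\sqrt u=(a-\rho)/(2\sqrt\rho)$, and the first one increases after it. The minimum is at the smaller of this crossing point and $u=\rho$. Its value is
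$$E(a,\rho)=\begin{cases}2a-2\rho,&\rho\le a/3,\\(a+\rho)^2/(4\rho),&a/3\le\rho\le a,\\a,&\rho\ge a.\end{cases}$$
Apply Theorem 3 with $s=d$ and $h=0$. Apply Theorem 5 with $s=2$, noting that a protocol may ignore the reference. Together they show that accuracy $q$ takes $e^{a+E(a,\rho)}$ clients, up to factors $n^{o(1)}$. The function $a+E(a,\rho)$ is continuous, homogeneous of degree one, and strictly increasing in $a$. Solving $\kappa+E(\kappa,r)=1$ gives (2). ∎

### 7.2 Communication efficiency

**Corollary 2.** If $\rho\ge1$ and $s/b\ge e^\rho$, then
$$\Lambda(q)=\Theta\Big(\frac sb\max\Big\{\frac1q,\ \frac{\exp(-\rho-2\sqrt{\rho\ln(s/b)})}{q^2}\Big\}\Big).$$

*Proof.* Both expressions in (8) increase for $u\ge\rho$, so the minimum is at $u_0$. ∎

For example, take $\rho=1$ and $s/b=1/q$ in Theorems 2 and 4. Privacy alone costs $\tilde\Theta(q^{-2})$ clients. Compression alone costs $\tilde O(s/(bq))=\tilde O(q^{-2})$ clients, as one sees by taking $\rho\ge\ln(1/q)$. Together they cost $q^{-3+o(1)}$, apart from logarithms of $d$.

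### 7.3 Impact of linearity

Mechanisms of the form used by DPSFL cannot match Theorem 2 on dense gradients, whatever their size or decoder.

**Proposition 1.** Suppose that every randomizer of a $\rho$-private protocol has the form $g\mapsto S_tg+\mathcal N(0,\sigma_t^2I)$. If $n\le d/(2\rho)$, then $\mathbb E\|\hat\mu-\mu\|^2\ge C^2/4$ for some law on $\mathcal B$.

*Proof.* Privacy for the pair $\pm C\mathbf e_i$ gives $2C^2\|S_t\mathbf e_i\|^2/\sigma_t^2\le\rho$. Let every client hold $C\theta/\sqrt d$, for a uniform sign vector $\theta$. Flipping one sign changes the transcript law by at most $n\rho/d\le1/2$ in KL divergence. By Pinsker's inequality, each sign is missed with probability at least $1/4$. Each miss costs at least $C^2/d$. ∎

## 8 Conclusion

Under the one-coordinate privacy notion of DPSFL, the function $\Lambda$ gives the cost of high-dimensional gradient estimation up to logarithms. In the regime of Theorem 5, it also gives the cost per step of non-convex training. With unlimited message length, the $n^{-1/2+o(1)}$ rate requires a budget of about $\frac12\ln n$, and that budget suffices without heavy coordinates. It remains open whether the training lower bound extends to $LD\gg C^2$, and whether its bit-limited form holds for sparse gradients without a reference vector.
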